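# The cost of curvature in passing from differences of monotone vector fields to DC functions in Hadamard manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract** Let the gradient of a locally Lipschitz function $f$ on a finite dimensional Hadamard manifold be the difference of two bounded maximal monotone vector fields. We ask how large convex functions $g,h$ with $f=g-h$ have to be. In Euclidean space they can be chosen Lipschitz. We prove that this fails in the hyperbolic plane and in the manifold of positive definite $m\times m$ matrices for every $m\ge2$. Our main result is that, for each $\varepsilon>0$ and all sufficiently large $m$, there is a bounded smooth $f$ of this kind on the matrix manifold for which every decomposition grows at least like $R^{2-\varepsilon}$ on large balls of radius $R$. Conversely, quadratic growth suffices whenever the sectional curvature is bounded below. Thus $2$ is the best exponent valid in all dimensions.

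**Keywords** Monotone vector fields · DC functions · Hadamard manifolds · Positive definite matrices · Martingales

**Mathematics Subject Classification** 47H05 · 53C20 · 90C26 · 26B25

## 1 Introduction

Consider the inclusion
$$0\in A(x)-B(x),\tag{1}$$
where $A$ and $B$ are maximal monotone vector fields on a Hadamard manifold $M$. For $A=\partial g$ and $B=\partial h$, its solutions are the critical points of the difference of convex (DC) functions $f=g-h$. Algorithms for that case are given in [2–4]. The general inclusion was studied in linear spaces by Moudafi [5]. Andrade, Lopes and Souza [1] brought it to Hadamard manifolds and proposed an inertial proximal point method for it.

The larger framework may have something to offer even for minimization, because $\operatorname{grad}f$ can be split into monotone fields that are not subdifferentials. The size of the splitting matters. Apart from the inertial term, the method of [1] with step $\mu$ evaluates a resolvent at distance $r=\mu\|w\|$ from the iterate $x$, where $w\in B(x)$. If the curvature lies in $[-\kappa,0]$, the condition number of the proximal term at $x$ can be as large as $\sqrt\kappa\,r\coth(\sqrt\kappa\,r)$, a factor familiar from [6]. A bounded field $B$ keeps this number bounded on all of $M$.

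The aim of this paper is to decide whether a bounded monotone splitting of a gradient can be replaced by a DC decomposition of comparable size. The answer depends on curvature.

* Given $\varepsilon>0$, let $M$ contain a totally geodesic product of sufficiently many copies of a hyperbolic plane. Then some bounded smooth $f$ has a bounded monotone splitting, while every decomposition $f=g-h$ has $\max h\ge R^{2-\varepsilon}$ on all large balls of radius $R$ about a fixed point (Theorem 1). This applies to the cone $\mathbb P^m_{++}$ used in the experiments of [1], once $m$ is large (Corollary 1).
* If $\dim M=n$, the curvature lies in $[-\kappa,0]$ and $B$ is bounded by $\beta$, there is a DC decomposition in which the subgradients of $h$ at $x$ have norm at most $C_n\beta(1+\sqrt\kappa\,d(o,x))$ (Theorem 2).
* Lipschitz decompositions already fail to exist in the hyperbolic plane, and in $\mathbb P^m_{++}$ for every $m\ge2$ (Theorem 3).

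Hartman [7] showed that local DC decompositions in $\mathbb R^n$ can be made global. Alberti and Ambrosio [8] studied the fine structure of monotone maps in $\mathbb R^n$, and Shugart [9] found two acyclic monotone operators whose sum is a gradient. We know of no earlier comparison of the two kinds of splitting under curvature.

Several ideas are borrowed. Martingales serve as an obstruction to DC decompositions in Banach spaces in [10], and the exponential branching of negatively curved spaces underlies the oracle lower bounds of [11, 12]. Our gluing device is a form of the Debrunner–Flor extension theorem [13], realized by the symmetric games known as maximal lotteries [14]. The flat estimate behind Theorem 2 is a real-variable version of an argument of Popovici [15] in Kähler geometry (see also [16]), and we claim no novelty for it. The main new ingredient is a random walk that travels only slightly more than $\sqrt T$ in $T$ steps, although convex functions can read the elapsed time from its position.

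Section 2 collects preliminaries, and Section 3 presents the gluing device. Sections 4 and 5 prove the lower and upper bounds. Section 6 treats the hyperbolic plane and the matrix cone, and Section 7 concludes.

## 2 Notation and basic concepts

Throughout, $M$ is a finite dimensional Hadamard manifold, $\mathcal B(o,R)$ is a closed ball, and convex functions are real valued. We use standard facts from [17]. Distances to closed convex sets are convex, and $\operatorname{Hess}\frac12d^2(o,\cdot)\ge I$, where $I$ denotes the metric tensor. In particular, $(1+d^2(o,\cdot))^{1/2}$ is smooth and $1$-Lipschitz, with positive definite Hessian.

As in [1, 18], a multivalued vector field $A$ is *monotone* if
$$\langle u,\exp_x^{-1}y\rangle+\langle v,\exp_y^{-1}x\rangle\le0\qquad\text{for all }u\in A(x),\ v\in A(y).$$
All our fields have domain $M$, and *maximal* means that there is no proper monotone extension. A single-valued field $b$ is monotone exactly when $\langle b(\gamma),\gamma'\rangle$ is non-decreasing along every geodesic $\gamma$.

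**Definition 1** A *bounded monotone splitting* of a locally Lipschitz function $f$ is a pair of maximal monotone fields $A,B$, with values of uniformly bounded norm, such that $\operatorname{grad}f(x)\in A(x)-B(x)$ for almost every $x$.

**Proposition 1** *Let $f$ be smooth. If $b$ and $b+\operatorname{grad}f$ are bounded single-valued monotone fields, then $f$ has a bounded monotone splitting with $A=B+\operatorname{grad}f$ everywhere.*

*Proof* Write $\gamma_v(t)=\exp_xtv$. Let $B(x)$ be the set of $u\in T_xM$ such that
$$\langle u,v\rangle\le\lim_{t\downarrow0}\langle b(\gamma_v(t)),\gamma_v'(t)\rangle\qquad\text{for all }v\in T_xM.$$
The field $B$ contains every monotone extension of $b$. It is monotone, as one sees by comparing both ends of a segment with its midpoint. Hence it is maximal, and the choice $v=u$ shows that it is bounded. Applied to $b+\operatorname{grad}f$, the same formula gives $B+\operatorname{grad}f$. □

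For a locally bounded measurable field $b$, let $\operatorname{Def}b$ be the symmetric part of $\nabla b$ in the sense of distributions. We identify vector fields with one-forms.

**Proposition 2** *If $b$ is monotone outside a null set, then $\operatorname{Def}b\ge0$. A locally Lipschitz function is convex if and only if its distributional Hessian is non-negative.*

*Proof* The derivative of $(x,v)\mapsto\langle b(x),v\rangle$ along the geodesic flow on $TM$ is $\operatorname{Def}b(v,v)$. The second derivative of $(x,v)\mapsto\varphi(x)$ is $\operatorname{Hess}\varphi(v,v)$. In flow-box coordinates both claims reduce to the corresponding facts in one variable. □

## 3 A construction of monotone vector fields

**Proposition 3** *Let $\psi_1,\dots,\psi_m$ be convex and $\beta$-Lipschitz on $M$, and let $(K_{ij})$ be a skew-symmetric matrix. Suppose that the sets $U_1,\dots,U_m$ satisfy*
$$\psi_i-\psi_j>K_{ij}\quad\text{on }U_i\qquad\text{for all }j\ne i.\tag{2}$$
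*Then the $U_i$ are disjoint, and there is a single-valued monotone field $b$ with $\|b\|\le\beta$ and $b(x)\in\partial\psi_i(x)$ for $x\in U_i$.*

*Proof* Disjointness follows from skew-symmetry. The matrix $\Gamma_{ij}(x)=\psi_i(x)-\psi_j(x)-K_{ij}$ is skew-symmetric. By the minimax theorem, there is a probability vector $\mu(x)$ with $\sum_i\mu_i(x)\Gamma_{ij}(x)\ge0$ for all $j$. On $U_i$ we take the $i$-th unit vector, as (2) allows.

Add the inequalities $\mu(x)^\top\Gamma(x)\mu(y)\ge0$ and $\mu(y)^\top\Gamma(y)\mu(x)\ge0$. The terms containing $K$ cancel, leaving
$$\sum_i(\mu_i(x)-\mu_i(y))(\psi_i(x)-\psi_i(y))\ge0.$$
Choose $v_i(x)\in\partial\psi_i(x)$ and set $b=\sum_i\mu_iv_i$. Then
$$\langle b(x),\exp_x^{-1}y\rangle\le\sum_i\mu_i(x)(\psi_i(y)-\psi_i(x)).$$
Adding the same inequality with $x$ and $y$ exchanged proves monotonicity. □

**Remark 1** If $K_{ij}=c_i-c_j$, then $b$ is a subgradient field of $\max_i(\psi_i-c_i)$. For general $K$, the functions need to be compatible only in pairs. This is the freedom that we exploit.

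## 4 Growth analysis: lower bound

Let $\mathbb H^2$ be the hyperbolic plane of curvature $-1$.

**Theorem 1** *For each $\varepsilon\in(0,1)$ there is an integer $J$ with the following property. Let $M$ contain a closed totally geodesic submanifold $\Sigma$ that is isometric, up to a constant factor, to $(\mathbb H^2)^J$, and let $o\in\Sigma$. Then there is a bounded $f\in C^\infty(M)$ with a bounded monotone splitting such that, whenever $f=g-h$ with $g,h$ convex,*
$$\max_{\mathcal B(o,R)}h\ge R^{2-\varepsilon}\qquad\text{for all sufficiently large }R.$$

Fix an integer $p\ge6$ with $4/(p-1)<\varepsilon$, and put
$$q=200p^2,\qquad N=q^{2p-4},\qquad J=2pN.$$
Since $\log q\le2p$, we have $q\ge16\log(4JN)$. Constant factors will not affect the conclusion, so we rescale to have $\Sigma=(\mathbb H^2)^J$. Each factor is the half-plane $\{(\xi,y):y>0\}$ with metric $(d\xi^2+dy^2)/y^2$. We call $-\log y$ the *height*. The factors are indexed by
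$$c=(a,j,\pm),\qquad a\in\mathbb Z/p\mathbb Z,\quad 1\le j\le N.$$
Congruences are modulo $p$. Until the end of Proposition 4, an integer $L\ge1$ is fixed.

### 4.1 A random walk that records time

Consider an ordered forest with $N$ roots, all of *level* $L$, which we regard as siblings. A vertex of level $k\ge2$ has $N$ children of level $k-1$. A vertex of level $1$ has one child, a *leaf*, of level $0$. The *index* $j(t)$ of a vertex $t$ is its position among its siblings.

There are $N^L$ leaves and $T\le3N^L$ vertices. Number the vertices $1,\dots,T$ in depth-first order, with each vertex before its descendants, and regard them as times. Put
$$\ell=4\log(10T),\qquad r_k=\ell(q\sqrt N)^k,\qquad \eta=2Te^{-\ell/2}=\frac1{50T}.$$

Let $\omega_1,\dots,\omega_T$ be independent fair signs, and start all heights at $H_c(0)=0$. At a time $t$ of level $k$, the two factors $(k\bmod p,\,j(t),\,\pm)$ are *active*. Their heights change by $\pm\omega_tr_k$, and the other heights do not change. All heights belong to $\ell\mathbb Z$.

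A time $s\le t$ is *alive in $c$ at time $t$* if $H_c(u)>H_c(s-1)$ for all $s\le u\le t$. Its *base* is $H_c(s-1)$. The bases of the alive times increase strictly with $s$ and are smaller than $H_c(t)$. Define $X(t)\in\Sigma$ by
$$X_c(t)=\big(\xi_c(t),e^{-H_c(t)}\big),\qquad \xi_c(t)=\sum_{s\text{ alive in }c\text{ at time }t}s\,e^{-H_c(s-1)-\ell/2}.$$
By the choice of coordinates, $X(0)$ can be any prescribed point $o_L\in\Sigma$.

For a finite sum $\sum_{z\in\ell\mathbb Z}n_ze^{-z-\ell/2}$ with $n_z\in\{0,\dots,T\}$, call $n_z$ the *digit at $z$*. If $z$ is the smallest place at which two such sums $\xi,\xi'$ have different digits, then
$$\tfrac12e^{-z-\ell/2}\le|\xi-\xi'|\le2Te^{-z-\ell/2}.\tag{3}$$

Let $t$ have level $k$, and fix the signs before time $t$. For an active factor $c$, put
$$\tilde\xi_c=\xi_c(t-1)+te^{-H_c(t-1)-\ell/2}.$$
Let $\gamma_t(\tau)$ be the geodesic whose active components are $(\tilde\xi_c,e^{-H_c(t-1)\mp\tau})$ for $c=(k\bmod p,j(t),\pm)$, and whose other components are those of $X(t-1)$. Its speed is $\sqrt2$, and
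$$d(X(t-1),\gamma_t(0))\le\eta,\qquad d(X(t),\gamma_t(\omega_tr_k))\le\eta.\tag{4}$$
The first bound is immediate. In the second, the two points agree in the factor whose height increased. In the factor whose height decreased, their digits agree at all places below $H_c(t)$, so (3) applies. Thus $X$ is a martingale up to errors of size $\eta$.

Next we define convex functions that read the digits. Let $D$ be the open Euclidean half-disc with centre $(\tilde\xi_c,0)$ and radius $\frac14e^{-H_c(t-1)-\ell/2}$. Its complement in $\mathbb H^2$ is closed and convex. As the signs before time $t$ vary, these half-discs form a finite family $\mathcal D_{t,c}$. For $x\in M$ put
$$\theta_{t,c}(x)=\max_{D\in\mathcal D_{t,c}}d\big(x,\{z\in\Sigma:z_c\notin D\}\big),\qquad \theta_t=\sum_{c\text{ active at }t}\theta_{t,c}.$$
Each $\theta_t$ is deterministic, non-negative, convex and $2$-Lipschitz.

A time $s$ can be alive in at most one factor. Put $\bar\theta_s(t)=H_c(t)-H_c(s-1)$ if $s$ is alive in $c$ at time $t$. Otherwise, and in particular if $s>t$, put $\bar\theta_s(t)=0$.

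**Lemma 1** *For all signs and all $s,t$, we have $|\theta_s(X(t))-\bar\theta_s(t)|\le\ell$.*

*Proof* Let $D\in\mathcal D_{s,c}$ have radius $\rho=\frac14e^{-z-\ell/2}$. The last non-zero digit of its centre $\tilde\xi$ is $s$, at the place $z$. If $X_c(t)\in D$, then by (3) the digits of $\xi_c(t)$ and $\tilde\xi$ agree up to and including $z$. So $s$ is alive in $c$ with base $z$, and $D$ is determined by $X_c(t)$.

Conversely, let $s$ be alive in $c$ with base $z$, and let $D$ be the half-disc given by the actual signs. Write $X_c(t)=(\xi,y)$. Then $|\xi-\tilde\xi|\le\rho/2$ by (3), and $y\le e^{-z-\ell}\le\rho/2$. The distance $\delta$ from $X_c(t)$ to the complement of $D$ satisfies
$$\sinh\delta=\frac{\rho^2-|\xi-\tilde\xi|^2-y^2}{2\rho y}\in\Big[\frac\rho{4y},\frac\rho{2y}\Big].$$
Since $\log(\rho/y)=H_c(t)-z-\ell/2-\log4$, the claim follows. □

### 4.2 Good histories

Fix a leaf $w$. For $1\le k\le L$, let $w_k$ be its ancestor of level $k$, and put $j_k=j(w_k)$. For $c=(a,j,\pm)$ and $k\ge1$, define
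$$\sigma_k(c)=\frac{r_k}{q^{e}\sqrt N},\qquad\text{where }e\in\{1,\dots,p\}\text{ and }k-e\equiv a.$$
Over the proper descendants of a vertex of level $k$, the squared increments of $H_c$ have sum at most
$$\sum_{0\le i<k,\ i\equiv a}N^{k-1-i}r_i^2=\frac{r_k^2}N\sum_{0\le i<k,\ i\equiv a}q^{-2(k-i)}\le2\sigma_k(c)^2.\tag{5}$$
The definition also gives
$$\sigma_{k+1}(c)\ge\sqrt N\sigma_k(c),\qquad \sigma_{k+1}(c)=r_k\ \text{ if }a\equiv k.\tag{6}$$

For $j<j_k$, list in time order the increments of $H_c$ at the proper descendants of those siblings of $w_k$ that have indices $j,\dots,j_k-1$. Let $E_k$ be the event that, for every $c$ and every $j<j_k$, all partial sums of this list have absolute value at most $\frac12\sigma_k(c)\sqrt{q(j_k-j)}$. Put $\mathcal G_w=E_1\cap\dots\cap E_L$. This event depends only on the signs before time $w$.

**Lemma 2** *The event $\mathcal G_w$ has probability at least $2^{-L}$. On it, the following hold for every $c$.*

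*(i) Let $v$ be $w_k$ or an earlier sibling of $w_k$. The contribution to $H_c$ of the times of level less than $k$ has oscillation at most $5\sigma_k(c)\sqrt{q(j_k-j(v)+1)}$ on $[v,w-1]$.*

*(ii) $|H_c(t)|\le4\sqrt q\,r_L$ for $t\le w-1$.*

*Proof* Hoeffding's maximal inequality [19] states that
$$\Pr\Big(\max_t\Big|\sum_{s\le t}a_s\omega_s\Big|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2\sum_sa_s^2}\Big).$$
By (5), the event $E_k$ therefore fails with probability at most $2JNe^{-q/16}\le\frac12$. The events $E_k$ involve disjoint sets of signs, so they are independent.

Put $w_{L+1}=0$, and let $O_k$ be the oscillation of $H_c$ on $[w_k,w-1]$. Then $O_1=0$. In a family of siblings, $c$ is active at most once. Hence $E_k$ and (6) give
$$O_{k+1}\le r_k\mathbf 1_{a\equiv k}+\sqrt{qN}\,\sigma_k(c)+O_k\le2\sqrt q\,\sigma_{k+1}(c)+O_k.$$
By induction, $O_k\le4\sqrt q\,\sigma_k(c)$. Together with $E_k$, this proves (i). Part (ii) follows from $\sigma_{L+1}(c)\le r_L$. □

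### 4.3 Pairwise compatibility

Let $F(\tau)=\sqrt{1+\tau^2}-1$. For a vertex $v$ of positive level and a leaf $w$, define
$$\Psi_v=\sum_s\frac{\theta_s}{\sqrt{j(v)-j(s)+1}},\qquad u_w=\theta_{w,(0,1,+)},\qquad \psi_w=F(u_w)+\sum_{k=1}^Lq^k\Psi_{w_k}.$$
In the first sum, $s$ runs over $v$ and its earlier siblings.

Put $G(j)=\sum_{i=1}^ji^{-1/2}$, so that $\sqrt j\le G(j)\le2\sqrt j$. The coefficients of $\Psi_v$ have sum at most $2\sqrt N$. Hence $\psi_w$ is convex and $9\sqrt Nq^L$-Lipschitz. Let $U_w\subset M$ be the open $2\ell$-neighbourhood of the finite set of values taken by $X(w-1)$ on $\mathcal G_w$.

**Lemma 3** *There is a skew-symmetric matrix $(K_{ww'})$, indexed by the leaves, such that $\psi_w-\psi_{w'}>K_{ww'}$ on $U_w$ whenever $w'\ne w$.*

*Proof* Let $k\ge1$ be the highest level at which $v=w_k$ and $v'=w'_k$ differ. These vertices are siblings. Write $j,j'$ for their indices and $\nu=|j-j'|$. Define
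$$K_{ww'}=q^kr_k\Big[G(j)-G(j')+\tfrac12\operatorname{sgn}(j'-j)\,G(\nu)\Big].$$
This is skew-symmetric. In $\psi_w-\psi_{w'}$, the terms of level greater than $k$ cancel.

Fix $x\in U_w$ and signs in $\mathcal G_w$ with $d(x,X(w-1))<2\ell$. Write $\bar\theta_s=\bar\theta_s(w-1)$. By Lemma 1,
$$|\theta_s(x)-\bar\theta_s|\le5\ell\le\frac{5r_k}{q\sqrt N}\qquad\text{for all }s.\tag{7}$$

*Terms of level $k$.* Let $s$ be $v$ or a sibling of $v$. If $j(s)>j$, then $\bar\theta_s=0$. If $j(s)\le j$, the move at time $s$ raises the height of some factor $c$ by $r_k$. After that, and before time $w$, only moves of level less than $k$ affect $c$.

For this factor $e=p$, so by Lemma 2(i) those moves change the height by at most $5r_kq^{1/2-p}<r_k$. Thus $s$ stays alive. Since $q^p=q^2\sqrt N$, (7) gives in both cases
$$|\theta_s(x)-r_k\mathbf 1_{j(s)\le j}|\le\frac{10r_k}{q\sqrt N}.$$
If each $\theta_s$ is replaced by $r_k\mathbf 1_{j(s)\le j}$, then $\Psi_v-\Psi_{v'}$ becomes $r_k[G(j)-G(j')+\mathbf 1_{j'>j}G(\nu)]$. Therefore
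$$q^k(\Psi_v-\Psi_{v'})(x)\ge K_{ww'}+q^kr_k\Big(\frac{\sqrt\nu}2-\frac{40}q\Big).\tag{8}$$

*Terms of lower level.* Those of $\psi_w$ are non-negative. Those of $\psi_{w'}$ involve proper descendants $s$ of $v'$. Let such an $s$ have level $i<k$.

If $j'>j$, then $\bar\theta_s=0$. If $j'<j$, then $\bar\theta_s$ is at most the oscillation on $[v',w-1]$ of the height of a factor $c$ that is active at $s$. At most one move of level $k$ affects $c$ in this interval, and none does unless $i\equiv k$. Lemma 2(i), the bound $\sigma_k(c)\le r_k/(q\sqrt N)$ and (7) now give
$$\theta_s(x)\le r_k\mathbf 1_{i\equiv k}+\frac{9r_k\sqrt\nu}{\sqrt{qN}}.$$
The coefficients of level $i$ have sum at most $2\sqrt Nq^i$. For $i=0$ we use $F(u_{w'})\le\theta_{w'}$. So the lower terms of $\psi_{w'}(x)$ total at most
$$q^kr_k\big(4q^{-2}+36q^{-3/2}\sqrt\nu\big).$$
Combining this with (8), we obtain
$$(\psi_w-\psi_{w'})(x)-K_{ww'}\ge q^kr_k\sqrt\nu\,\Big(\frac12-\frac{80}q\Big)>0.\qquad\square$$

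### 4.4 Construction of the function

Put $R_L=50\sqrt{Jq}\,r_L$.

**Proposition 4** *There are a smooth function $f_L$ supported in $\mathcal B(o_L,R_L/2)$ and a field $b_L$ on $M$ with the following properties.*

*(i) $|f_L|$, $\|\operatorname{grad}f_L\|$ and $\|b_L\|$ are at most $1$, and both $b_L$ and $b_L+\operatorname{grad}f_L$ are monotone.*

*(ii) If $\varphi$ is continuous and $\varphi\pm f_L$ are convex on $\mathcal B(o_L,R_L)$, then the oscillation of $\varphi$ on this ball is at least $q^{(2p-6)L}/(600\sqrt N)$.*

*Proof* Apply Proposition 3 to the functions $\psi_w$ and the sets $U_w$. Add to the resulting field the gradient of $E=(1+d^2(o_L,\cdot))^{1/2}$. We get a monotone field $b$ with $\|b\|\le\beta:=10\sqrt Nq^L$ and $b\in\partial(\psi_w+E)$ on $U_w$.

Put $\tau_0=\ell/2+\log4$ and $I_0=[\tau_0+\frac12,\tau_0+\frac32]\subset[0,\ell-1]$. By (3), in the factor $c=(0,1,+)$ the geodesic $\gamma_w$ meets exactly one half-disc $D\in\mathcal D_{w,c}$, and it runs along the vertical axis of $D$. Hence
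$$u_w(\gamma_w(\tau))=\tau-\tau_0\qquad(\tau\in I_0).$$
Let $Z_w$ be the union of the arcs $\gamma_w(I_0)$ over all signs in $\mathcal G_w$. It is a compact subset of $U_w$.

The function $u_w$ is smooth in a neighbourhood of $Z_w$ in $M$. Indeed, near a point of $Z_w$ a single half-disc $D$ attains the maximum, and the projection onto $\Sigma$ has its $c$-component in $D$. There $u_w$ is the distance to the totally geodesic submanifold $\{z\in\Sigma:z_c\in\partial D\}$, and it is positive.

Choose an open set $V_w$ with $Z_w\subset V_w\subset U_w$, on which $u_w$ is smooth and $0<u_w<2$. Choose $\chi_w\in C_c^\infty(V_w;[0,1])$ equal to $1$ on $Z_w$. For large $\lambda$, set
$$f=\frac1{12\lambda^2}\sum_w\chi_w\sin(\lambda u_w).$$
On $V_w$ we have
$$\operatorname{Hess}f=-\tfrac1{12}\chi_w\sin(\lambda u_w)\,du_w^2+O(1/\lambda),\qquad \operatorname{Hess}F(u_w)\ge\tfrac1{12}du_w^2.$$
For large $\lambda$, the tensor $\operatorname{Hess}E$ absorbs the error term, which has compact support. So $\psi_w+E+f$ is convex along segments in $V_w$, and $b+\operatorname{grad}f$ is a subgradient field of it there. Off the support of $f$, this field equals $b$. Its tangential component along any geodesic is thus locally non-decreasing, so the field is monotone. Therefore $f_L=f/\beta$ and $b_L=b/\beta$ have the properties in (i) when $\lambda$ is large.

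Stop the walk at the first time when some $|H_c|$ exceeds $4\sqrt q\,r_L$. Up to and including that time, the points $X(t)$ and the segments $\gamma_t([-r_k,r_k])$ have heights of absolute value at most $H_*=5\sqrt q\,r_L$. Their abscissae are at most $e^{H_*}$. They therefore lie within distance $4\sqrt JH_*$ of $o_L$. By Lemma 2(ii), on $\mathcal G_w$ the walk has not stopped before the move $w$. In particular, these points, these segments and the sets $U_w$ all lie in $\mathcal B(o_L,R_L/2)$.

Let $\varphi\pm f$ be convex on $\mathcal B(o_L,R_L)$, and let $\Omega$ be the oscillation of $\varphi$ there. Then $\varphi$ is convex, with Lipschitz constant at most $2\Omega/R_L\le\Omega$ on $\mathcal B(o_L,R_L/2)$. For a move $t$ of level $k$ made by the stopped walk, put
$$\Delta_t=\varphi(\gamma_t(r_k))+\varphi(\gamma_t(-r_k))-2\varphi(\gamma_t(0))\ge0.$$
By (4),
$$\mathbb E[\varphi(X(t))\mid\omega_1,\dots,\omega_{t-1}]-\varphi(X(t-1))\ge\tfrac12\Delta_t-2\eta\Omega.\tag{9}$$
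On $\mathcal G_w$ we have $(\varphi\circ\gamma_w)''\ge|(f\circ\gamma_w)''|$ as measures. So, for large $\lambda$,
$$\Delta_w=\int_{-\ell}^{\ell}(\ell-|\tau|)\,d(\varphi\circ\gamma_w)''\ge\frac1{12}\int_{1/2}^{3/2}|\sin\lambda\tau|\,d\tau\ge\frac1{24}.$$
Sum (9) up to the stopping time and take expectations. Lemma 2 gives
$$\Omega\ge\frac{N^L2^{-L}}{48}-\frac\Omega{25},$$
whence $\Omega\ge(N/2)^L/60$. Dividing by $\beta$ and using $N/(2q)\ge q^{2p-6}$ proves (ii). □

*Proof of Theorem 1* Choose $o_L\in\Sigma$ with $d(o,o_L)=2R_L$. Since $R_{L+1}\ge4R_L$, the balls $\mathcal B(o_L,R_L)$ are disjoint and locally finite. Put
$$f=\sum_{L\ge1}L^{-2}f_L,\qquad b=\sum_{L\ge1}L^{-2}b_L.$$
The function $f$ is bounded and smooth, and the fields $b$ and $b+\operatorname{grad}f$ are bounded and monotone. Proposition 1 supplies the splitting.

Let $f=g-h$ with $g,h$ convex. Then $L^2(g+h)\pm f_L$ are convex on $\mathcal B(o_L,R_L)$. So the oscillation of $g+h=2h+f$ on $\mathcal B(o,3R_L)$ is at least a constant times $L^{-2}q^{(2p-6)L}$.

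Now $R_L$ is comparable to $Lq^{(p-1)L}$, and $R_{L+1}/R_L$ is bounded. Hence the oscillation of $h$ on $\mathcal B(o,R)$ is at least $R^{2-4/(p-1)-o(1)}$ as $R\to\infty$. The subgradient inequality at $o$ gives $\min_{\mathcal B(o,R)}h\ge-O(R)$, and the theorem follows. □

**Remark 2** The proof gives $\log J=O(\varepsilon^{-1}\log(2/\varepsilon))$. The required dimension is very large, but it is fixed while $R\to\infty$.

## 5 Growth analysis: upper bound

We start with the flat estimate. Its proof follows the scheme of [15], with optimal transport in place of the complex Monge–Ampère equation. For symmetric matrices, write $S:Q=\operatorname{tr}(SQ)$.

**Lemma 4** *Let $V$ be an open ball in $\mathbb R^n$, or $\mathbb R^n$ itself. Let $b$ be measurable on $V$, with $\|b\|\le1$ and $\operatorname{Def}b\ge0$. Then some $n$-Lipschitz convex function $\varphi$ on $\mathbb R^n$ satisfies $D^2\varphi\ge\operatorname{Def}b$ on $V$.*

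*Proof* By mollification and the Arzelà–Ascoli theorem, we may assume that $b$ is smooth. It then suffices to find, for each compact $Z\subset V$ and each $\lambda>n$, a smooth convex $\lambda$-Lipschitz function $\varphi$ with $D^2\varphi>S:=\operatorname{Def}b$ on $Z$.

Suppose there is none. Separate the convex set of all such $D^2\varphi-S$ from the open cone of continuous positive definite matrix fields on $Z$. This gives a non-zero positive semidefinite matrix-valued measure $Q$ on $Z$ with
$$\int D^2\varphi:dQ\le m:=\int S:dQ\tag{10}$$
for every smooth convex $\lambda$-Lipschitz $\varphi$. The choice $\varphi=\sqrt{1+\|x\|^2}$ shows that $m>0$. Let $Q_\delta$ be a mollification of $Q$ supported in $V$. Put $\rho=S:Q_\delta\ge0$ and $m_\delta=\int\rho$. Then $m_\delta\to m$ as $\delta\to0$.

We use the theorems of Brenier and McCann [20, Theorems 2.12 and 4.8]. They give a convex $\psi$ whose gradient transports $\rho/m_\delta$ to the uniform law on $\mathcal B(0,\lambda)$, and whose Alexandrov Hessian $H$ satisfies
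$$\det H=|\mathcal B(0,\lambda)|\,\rho/m_\delta$$
on a subset $W$ of full measure in $\{\rho>0\}$. Replace $\psi$ by the supremum of its affine minorants with slope of norm at most $\lambda$. This makes $\psi$ $\lambda$-Lipschitz on $\mathbb R^n$ without changing the transport. Applying (10) to the mollification of $\psi$ gives $\int H:Q_\delta\le m$.

For $t>0$, the map $\nabla\psi+tb$ sends $W$ into $\mathcal B(0,\lambda+t)$. It is injective on $W$, because $b$ is monotone and $H>0$ there. Adding a skew-symmetric matrix to a positive definite one does not decrease the determinant. So the area formula [21, 3.1.8 and 3.2.3] yields
$$|\mathcal B(0,\lambda+t)|\ge\int_W\det(H+tDb)\ge\int_W\det H\,\big(1+t\operatorname{tr}(H^{-1}S)\big).$$
Letting $t\downarrow0$, we get $\int_W\rho\operatorname{tr}(H^{-1}S)\le nm_\delta/\lambda$.

Finally, $S\le\operatorname{tr}(H^{-1}S)H$, so $\rho\le\operatorname{tr}(H^{-1}S)(H:Q_\delta)$ on $W$. By the Cauchy–Schwarz inequality,
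$$m_\delta^2\le\int_W\rho\operatorname{tr}(H^{-1}S)\int_WH:Q_\delta\le\frac n\lambda m_\delta m.$$
As $\delta\to0$ this gives $\lambda\le n$, a contradiction. □

**Theorem 2** *Let $M$ have dimension $n$ and sectional curvature in $[-\kappa,0]$, and let $o\in M$. Suppose that $f$ has a bounded monotone splitting in which $B$ is bounded by $\beta$. Then $f=g-h$ with $g,h$ convex and*
$$\|v\|\le C_n\beta\big(1+\sqrt\kappa\,d(o,x)\big)\qquad\text{for all }x\in M,\ v\in\partial h(x).\tag{11}$$
*The constant $C_n$ depends only on $n$. In particular, $\max_{\mathcal B(o,R)}|h|=O(R^2)$.*

*Proof* The graphs of $A$ and $B$ are closed. By measurable selection, there is a measurable $b$ with $b\in B$ and $b+\operatorname{grad}f\in A$ almost everywhere. By Proposition 2, it suffices to find $h$ with the stated gradient bound and $\operatorname{Hess}h\ge\operatorname{Def}b$, for then both $h$ and $f+h$ are convex.

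If $\kappa=0$, Lemma 4 does this. Otherwise rescale so that $\kappa=\beta=1$. Below, $C$ denotes constants depending only on $n$.

Given $z\in M$ and an orthonormal basis $(e_i)$ of $T_zM$, put $x_i=d(\exp_z(-2e_i),\cdot)-2$. By Hessian comparison, $0\le\operatorname{Hess}x_i\le2I$ on $\mathcal B(z,1)$. Also $\operatorname{grad}x_i(z)=e_i$. Hence, for some $r>0$ depending only on $n$, the $x_i$ form a $2$-bi-Lipschitz chart on $\mathcal B(z,10r)$. Its image contains the Euclidean ball of radius $4r$, which in turn contains the image of $\mathcal B(z,2r)$.

Write $b=\sum b_i\,dx_i$. Then
$$\operatorname{Def}b=\operatorname{sym}\sum_idb_i\otimes dx_i+\sum_ib_i\operatorname{Hess}x_i,$$
and the last sum is bounded by $C$. So Lemma 4 applies, after scaling, to the Euclidean field $(b_i+Cx_i)$. It gives a $C$-Lipschitz function $\varphi_z$ with $\varphi_z(z)=0$ and
$$\operatorname{Hess}\varphi_z\ge\operatorname{Def}b-CI$$
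in the interior of $\mathcal B(z,2r)$.

Let $z$ range over a maximal $r$-separated set. By volume comparison, the balls $\mathcal B(z,2r)$ have overlap at most $C$. Cut-off functions of $d^2(z,\cdot)$ give a subordinate partition of unity $(\chi_z)$ whose gradients and Hessians are bounded by $C$. Then $\varphi=\sum_z\chi_z\varphi_z$ is $C$-Lipschitz, and $\operatorname{Hess}\varphi\ge\operatorname{Def}b-CI$ on $M$. The function $h=\varphi+\frac C2d^2(o,\cdot)$ has the required properties. □

## 6 The hyperbolic plane and positive definite matrices

Give $\mathbb P^m_{++}$ the metric $\langle U,V\rangle_X=\operatorname{tr}(X^{-1}UX^{-1}V)$. It is a homogeneous Hadamard manifold, so its curvature is bounded. Its geodesics satisfy $X''=X'X^{-1}X'$; see [22].

The manifold $\mathbb P^2_{++}$ is the product of a line and a rescaled hyperbolic plane, the latter consisting of the matrices of determinant $1$. If $m\ge2J$, consider the block diagonal matrices made of $J$ such blocks and an identity block. They form a submanifold $\Sigma$ as in Theorem 1. Theorems 1 and 2 therefore give the following.

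**Corollary 1** *On $\mathbb P^m_{++}$, every function with a bounded monotone splitting has a DC decomposition of growth $O(R^2)$. For each $\varepsilon>0$ and all sufficiently large $m$, the exponent $2$ cannot be replaced by $2-\varepsilon$.*

A different mechanism rules out Lipschitz decompositions in small dimensions. It is modelled on the monotone operator $(y\psi'(x),-\psi(x))$ of the saddle function $y\psi(x)$; see [23].

**Theorem 3** *Let $M=\mathbb H^2$, or $M=\mathbb P^m_{++}$ with $m\ge2$. Then some bounded smooth function on $M$ has a bounded monotone splitting but is not a difference of two Lipschitz convex functions.*

*Proof* On $\mathbb H^2$ use Fermi coordinates, in which the metric is $\cosh^2y\,dx^2+dy^2$. Put $k(y)=\cosh y\sinh y$. For a one-form $u\,dx+v\,dy$, the components of $\operatorname{Def}$ are
$$\operatorname{Def}_{xx}=u_x+kv,\qquad \operatorname{Def}_{xy}=\tfrac12(u_y+v_x)-u\tanh y,\qquad \operatorname{Def}_{yy}=v_y.$$

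*The field.* Mollifying $-\frac12(\frac14-|x|)_+^2$ gives smooth functions $\psi_i$, $i\ge1$, supported in $(-\frac12,\frac12)$, with
$$|\psi_i|\le1,\qquad|\psi_i'|\le1,\qquad\psi_i''\ge-1,\qquad\psi_i''(0)\ge i.$$
Let $(i_j)_{j\ge3}$ take every positive integer value infinitely often, and put $\psi(x)=\sum_j\psi_{i_j}(x-j)$. The form $\zeta=k\psi'\,dx-\psi\,dy$ satisfies $\operatorname{Def}\zeta=k(\psi''-\psi)\,dx^2$.

Let $E=|y|+\sqrt{1+y^2}$. Off the axis $y=0$, its Hessian $E''dy^2+kE'dx^2$ is positive definite and at least $|k|\,dx^2$. Take a cut-off $\chi(y)$ with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Define
$$b=C\,dE+\chi\zeta\ \ (y>0),\qquad b=0\ \ (y=0),\qquad b=C\,dE\ \ (y<0).$$
This field is bounded. The term $\operatorname{sym}(d\chi\otimes\zeta)$ is bounded and supported in $1\le y\le2$. So, for a large constant $C$,
$$\operatorname{Def}b\ge\operatorname{Hess}E+\chi k(\psi''+1)\,dx^2\qquad\text{on }\{y>0\}.\tag{12}$$
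A geodesic other than the axis crosses the axis at most once. At the crossing, the tangential component of $b$ jumps upwards through $0$, because $C>1\ge|\psi|$. Hence $b$ is monotone.

*The function.* Let $\chi_j$ be a cut-off with values in $[0,1]$ and compact support in $(j-\frac12,j+\frac12)\times(0,1)$, equal to $1$ on $[j-\frac14,j+\frac14]\times[\frac1j,\frac12]$. Put
$$f=\sum_j\lambda_j^{-2}\chi_jk(\psi''+1)\sin(\lambda_jx).$$
The Hessian of the $j$-th term is $-\chi_jk(\psi''+1)\sin(\lambda_jx)\,dx^2+O(1/\lambda_j)$. Choose $\lambda_j\ge j$ so large that this error is dominated by $\operatorname{Hess}E$ and has components at most $1/j$, and that $|f|,\|df\|\le1$. By (12), $b+df$ is monotone. Proposition 1 gives the splitting.

*The obstruction.* Suppose that $f=g-h$ with $g,h$ convex, and that $\varphi=g+h$ is $\Lambda$-Lipschitz. Then
$$\varphi_{xx}+k\varphi_y\ge|\operatorname{Hess}f(\partial_x,\partial_x)|$$
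as distributions. Fix $i\ge2\Lambda+2$. Along a subsequence of the $j$ with $i_j=i$, the functions $\varphi(x+j,y)-\varphi(j,0)$ converge locally uniformly to a convex $\Lambda$-Lipschitz function $\Phi$. The slope of $\varphi(\cdot,0)$ has a limit at $+\infty$, so $\Phi(\cdot,0)$ is linear.

We have $|\sin\lambda_jx|\ge\sin^2\lambda_jx$, and the right side tends weakly to $\frac12$. Hence $\Phi_{xx}\ge k[\frac12(\psi_i''+1)-\Lambda]$ on $(-\frac14,\frac14)\times(0,\frac12)$. So, for some $\delta>0$, we have $\Phi_{xx}\ge y$ when $|x|<\delta$ and $0<y<\frac12$. The one-sided derivative $\nu(x)=\Phi_y(x,0+)$ therefore satisfies
$$\nu(\delta)+\nu(-\delta)-2\nu(0)\ge\delta^2.\tag{13}$$

On the other hand, let $s,t>0$, and consider the geodesic from $(x-t,0)$ to $(x+s,y)$. By the Jacobi equation, its point at fraction $t/(t+s)$ is
$$\Big(x,\ y\,\frac{\sinh t}{\sinh(t+s)}\Big)+O(y^2).$$
Apply convexity of $\Phi$ along this geodesic and let $y\downarrow0$. This gives
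$$\nu(x+s)\ge\nu(x)\,\frac{\sinh t}t\,\frac{t+s}{\sinh(t+s)}.$$
With $t=\sqrt s$, we get $\nu(x+s)\ge\nu(x)-O(s^{3/2})$, uniformly in $x$. The reflected argument gives the reverse inequality. So $\nu$ is constant, which contradicts (13).

*The matrix cone.* The example passes to the product $\mathbb P^2_{++}$ by pull-back. Let $\pi:\mathbb P^m_{++}\to\mathbb P^2_{++}$ take $X$ to its leading block $Y=P^\top XP$, where $P$ consists of the first two columns of the identity. The matrix $X^{1/2}PY^{-1/2}$ has orthonormal columns. Hence $\pi$ is $1$-Lipschitz and $X^{-1}\ge PY^{-1}P^\top$.

Along a geodesic $X(t)$, the covariant acceleration $W=Y''-Y'Y^{-1}Y'$ is therefore positive semidefinite. It follows that
$$\|W\|_Y\le\operatorname{tr}(Y^{-1}W)=(\log\det Y)''.$$
Let $a$ be monotone on $\mathbb P^2_{++}$ with $\|a\|\le\beta$. Apply monotonicity to $Y(t)$ and $Y(t+s)$, and expand the inverse exponential maps to second order. The increment of $\langle a(Y),Y'\rangle$ on $[t,t+s]$ is then at least $-\beta s\|W(t)\|_Y-o(s)$, locally uniformly in $t$. Thus $\pi^*a+\beta\,d\log\det Y$ is bounded and monotone on $\mathbb P^m_{++}$.

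Taking $a=b$ and $a=b+df$ with a common $\beta$ gives a bounded monotone splitting of $f\circ\pi$. A Lipschitz DC decomposition of $f\circ\pi$ would restrict to one of $f$ on the totally geodesic plane $\{\operatorname{diag}(Y,\mathrm{Id}):\det Y=1\}$. We have shown that none exists. □

## 7 Conclusions

In flat space, a bounded monotone splitting of a gradient can be replaced by a DC decomposition at the price of a factor depending only on the dimension. With curvature in $[-\kappa,0]$, a further factor $1+\sqrt\kappa\,d(o,x)$ suffices. No smaller power of this factor works in all dimensions, even for bounded smooth functions of positive definite matrices. In this sense the framework of [1] is strictly richer than DC programming, even for minimization problems.

These results concern the size of decompositions and do not bound iteration counts. We have not determined the exact growth rate on any fixed non-flat manifold, such as $\mathbb H^2$ or $\mathbb P^2_{++}$.
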